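\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,bbm}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[small]{titlesec}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Local limit experiments for relational data and for the P--P plot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An array of relations, such as comparisons or edges, is generated from an independent and identically distributed latent sample by an arbitrary fixed mechanism. We show that, under root-$n$ perturbations of the latent distribution that are differentiable in quadratic mean, the resulting experiments always converge to a Gaussian shift observed up to a compact group of symmetries. Local asymptotic normality holds if and only if the group fixes the shift, and then $U$-statistics of the array are asymptotically sufficient. We deduce that the Gaussian limit of the P--P process in $L^1[0,1]$ is also the limit experiment for the P--P plot of a paired sample. For this we assume that the P--P curve is absolutely continuous, and that the pairs have maximal correlation below one and a square-integrable density with respect to the product of their margins.
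\end{abstract}

\section{Main result and discussion}\label{sec:intro}

Let $\{Z_i\}_{i=1}^\infty$ be independent and identically distributed (iid) with law $P$ on a standard Borel space $\mathcal Z$. We think of $Z_i$ as the unobserved type of individual $i$. Let $\xi_J$, for finite sets $J\subset\mathbb N$ with at least two elements, be iid uniform variables independent of the types. For each $k\geq1$ and each tuple $\mathbf i=(i_1,\ldots,i_k)$ of distinct individuals, define the relation
\[
A_{\mathbf i}=a_k\big(Z_{i_1},\ldots,Z_{i_k},(\xi_{\{i_j:j\in J\}})_{J\subseteq\{1,\ldots,k\},\,|J|\geq2}\big),
\]
where $a_k$ is a measurable map into a standard Borel space. We call $(a_k)_{k\geq1}$ the \emph{mechanism}. The data are the relations among the first $n$ individuals, and $\mathcal F_n$ is the $\sigma$-field they generate. Noise attached to a single individual can be included in the type.

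This is the general form of a dissociated exchangeable array \citep{H79,A81}. It covers ranks, ties and covariates, dense random graphs and hypergraphs, tournaments, distance matrices and ordinal comparisons of distances. Our motivating example has $Z_i=(X_i,Y_i)$ and records the comparisons $\mathbbm 1(X_i\leq Y_j)$. That matrix, with the order of its rows and of its columns forgotten, is the percentile--percentile (P--P) plot.

Write $Pf=\int f\dd P$. Let $\langle\cdot,\cdot\rangle$ and $\lVert\cdot\rVert$ refer to the real space $L^2(P)$, and let $L^2_0(P)$ be its mean zero subspace. For each $h\in L^2_0(P)$ fix a sequence of laws $P_{n,h}$ with \emph{score} $h$, meaning that
\[
\int\Big[\sqrt n\big(\mathrm dP_{n,h}^{1/2}-\mathrm dP^{1/2}\big)-\tfrac12h\dd P^{1/2}\Big]^2\to0.
\]
Let $\Lambda_n(h)$ be the likelihood ratio on $\mathcal F_n$ for types drawn from $P_{n,h}$ against types drawn from $P$. Probabilities and expectations are computed under $P$. Put $\B_nf=n^{-1/2}\sum_{i=1}^n(f(Z_i)-Pf)$, and let $\B$ be the centered Gaussian process on $L^2(P)$ with the same covariance as $\B_n$.

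A \emph{statistic of order $m$} is a bounded $\mathcal F_m$-measurable variable $\Psi$. Its \emph{kernel} is
\[
\psi(z_1,\ldots,z_m)=\E(\Psi\mid Z_1=z_1,\ldots,Z_m=z_m).
\]
Let $\mathcal V$ be the smallest closed subspace of $L^2(P)$ such that, for all $m$, every kernel of order $m$ lies in $\mathcal V^{\otimes m}$. The \emph{symmetry group} $\Gamma$ consists of the orthogonal operators $\gamma$ on $L^2(P)$ that equal the identity on $\mathcal V^\perp$ and satisfy $\gamma^{\otimes m}\psi=\psi$ for every kernel. For example, a measure-preserving bijection of $\mathcal Z$ that leaves the mechanism unchanged acts on $\mathcal V$ as an element of $\Gamma$.

\begin{theorem}\label{thm:main}
For every law $P$ and every mechanism, $\Gamma$ is compact, and there is a closed $\Gamma$-invariant subspace $\mathcal H\subseteq L^2_0(P)$, with orthogonal projection $\Pi$, such that
\begin{equation}\label{eq:expansion}
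\E\bigg|\Lambda_n(h)-\int_\Gamma\prod_{i=1}^n\Big(1+\frac{(\gamma\Pi h)(Z_i)}{\sqrt n}\Big)\dd\gamma\bigg|\to0\quad\text{for every }h\in L^2_0(P).
\end{equation}
Moreover, jointly for any finite set of scores,
\begin{equation}\label{eq:limit}
\Lambda_n(h)\rightsquigarrow\int_\Gamma\exp\big(\B(\gamma\Pi h)-\tfrac12\lVert\Pi h\rVert^2\big)\dd\gamma.
\end{equation}
\end{theorem}

Here $\Gamma$ carries the strong operator topology, $\mathrm d\gamma$ is its Haar probability measure, the integrals are Bochner integrals in mean square, and $\rightsquigarrow$ is convergence in distribution. The limit in \eqref{eq:limit} is the likelihood ratio for observing the process
\[
f\mapsto\B(\gamma f)+\langle h,\gamma f\rangle,\qquad f\in\mathcal H,
\]
where $\gamma$ is unobserved, Haar distributed and independent of $\B$. This ratio is positive and has mean one, so \eqref{eq:limit} gives convergence of experiments in the sense of \citet[Chapter 9]{V98}. We use that sense throughout.

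An arbitrary reduction of an iid sample need not have a limit experiment, and when it has one the limit can take many forms. Retaining the sign of $\B_nf$, for instance, gives a probit model. Theorem \ref{thm:main} says that relational data can lose information in just two ways. A linear subspace of scores is lost entirely, and the rest is retained in full up to one global symmetry. No smoothness, identifiability or finite rank is assumed. The mechanism is, however, not allowed to vary with $n$ or $h$. Sparse networks and perturbations of the connection probabilities are therefore outside the theorem.

The next result says when the limit is an ordinary Gaussian shift. For a statistic $\Psi$ of order $m$, the $U$-statistic obtained by averaging $\Psi$ over all $m$-tuples of individuals has influence function
\[
\phi_\Psi(z)=\sum_{j=1}^m\big(\E(\Psi\mid Z_j=z)-\E\Psi\big).
\]
These functions form a linear space. Let $\mathcal U$ be its closure in $L^2_0(P)$.

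\begin{theorem}\label{thm:iff}
$\mathcal U$ is the set of elements of $\mathcal H$ fixed by $\Gamma$. For $h\in L^2_0(P)$, the sequence $\log\Lambda_n(h)$ has a normal, possibly degenerate, limit in distribution if and only if $\Pi h\in\mathcal U$. In that case
\[
\log\Lambda_n(h)=\B_n\bar h-\tfrac12\lVert\bar h\rVert^2+o_P(1),
\]
where $\bar h$ is the projection of $h$ onto $\mathcal U$. In particular this expansion holds for every $h$ when $\Gamma$ is trivial.
\end{theorem}

Thus, whenever local asymptotic normality holds, $U$-statistics are asymptotically sufficient in the following sense: as $n\to\infty$, the central sequence $\B_n\bar h$ is approximated in mean square, to any given accuracy, by a centered and scaled $U$-statistic of fixed order. For a graph these are linear combinations of subgraph counts, the statistics used in the method of moments of \citet{BCL11}. The group is trivial if the functions $\E(\Psi\mid Z_1=\cdot)$ generate the $\sigma$-field of $\mathcal Z$ up to null sets. This is so for coordinatewise ranks of a vector with continuous margins.

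The group can also have a large effect. Let $P$ be uniform on the circle $\mathbb R/\mathbb Z$, and join two individuals when their distance is at most an irrational number $\theta\in(0,1/2)$. We show in Section \ref{sec:lan} that $\mathcal H=L^2_0(P)$, that $\mathcal U=\{0\}$, and that $\Gamma$ consists of the rotations and reflections. The Fisher information of this graph is zero in every direction and for every $n$, yet every nonzero score can be detected with nontrivial power. The limit is a signal in white noise seen up to rotation and reflection, a model of the kind studied in multi-reference alignment \citep{BNR20}.

We now return to the P--P plot. Let $F$ and $G$ be any cumulative distribution functions, let $Q$ be the quantile function for $G$, and let $R=F\circ Q$ be the P--P curve, extended to $[0,1]$ by taking limits at the endpoints. Let $R_n$ be the same curve computed from the two empirical margins of $n$ iid pairs. \citet{BK26} prove that, if the pairs have a law $P$ with margins $F$ and $G$, then $\sqrt n(R_n-R)$ has a limit in distribution in $L^1[0,1]$ exactly when $R$ is absolutely continuous. With $r$ the derivative of $R$, their limit can be written as
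\[
\mathcal R_P(u)=\B\iota_u,\qquad\iota_u(x,y)=\mathbbm 1(x\leq Q(u))-r(u)\mathbbm 1(y\leq Q(u)).
\]
Convergence in $L^1[0,1]$ ignores the fine structure of the plot, such as its runs. It leaves open whether this structure carries further information about the margins or the dependence. Let $\mathcal P$ be the set of laws with margins $F$ and $G$ that have maximal correlation below one and a density in $L^2(F\otimes G)$ with respect to $F\otimes G$.

\begin{theorem}\label{thm:pp}
Suppose that $R$ is absolutely continuous. Consider the experiments, indexed by $P\in\mathcal P$ and $h\in L^2_0(P)$, in which one observes only the P--P plot of $n$ iid pairs with law $P_{n,h}$. They converge to the experiment in which one observes the random element $u\mapsto\mathcal R_P(u)+P(h\iota_u)$ of $L^1[0,1]$.
\end{theorem}

The margins may have atoms, and the dependence is part of the unknown parameter. By the asymptotic representation theorem \citep[Chapter 9]{V98}, any real function of the plot that converges in distribution under every parameter is matched by a randomized function of the Gaussian limit.

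The question of when local asymptotic normality survives a loss of information was studied by \citet{LY88}. For ranks it was settled in regular transformation models by \citet{BR97} and in Gaussian copula models by \citet{HNW14}; see also \citet{SAW14}. Those papers also compare the rank information with the semiparametric bound, which we do not do here. For stochastic blockmodels, \citet{BCCZ13} show that the graph likelihood behaves like the likelihood with known types, up to relabeling of the blocks. They allow sparsity and unknown connection probabilities, and they rely on recovery of finitely many types. We know of no earlier limit theorem for the likelihood under a general mechanism.

Several ingredients of our proofs are borrowed. Compactness of the automorphism group of a graphon, and its study through eigenspaces, are due to \citet{LS15}. Spectral recovery of latent positions up to an orthogonal map is standard; see \citet{DK70}, \citet{KG00} and \citet{TSP13}. The errors of such recovery are of the same order as the perturbations we wish to detect. Our main step is a duality that deals with this. Scores that solve a certain linear equation can be added without changing the law of the data asymptotically. Scores orthogonal to all solutions can be read from statistics that are insensitive to the recovery errors, in the spirit of \citet{N59}.

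Section \ref{sec:recovery} recovers the types up to symmetry. Section \ref{sec:duality} establishes the duality and proves Theorem \ref{thm:main}. Sections \ref{sec:lan} and \ref{sec:pp} prove Theorems \ref{thm:iff} and \ref{thm:pp}.

\section{Recovery of the types up to symmetry}\label{sec:recovery}

Write $\Psi_{\mathbf i}$ for the statistic $\Psi$ evaluated on the individuals $\mathbf i=(i_1,\ldots,i_m)$ in place of $(1,\ldots,m)$. Evaluations on disjoint tuples are independent. Evaluations on tuples with just one common individual $i$ are conditionally independent given $Z_i$.

A \emph{slice} is a function $f(z)=\int\psi(z,w)\alpha(w)\dd P^{m-1}(w)$, where $\psi$ is a kernel of order $m$ and $\alpha\in L^2(P^{m-1})$. The class of kernels is closed under permutation of the arguments, so $\mathcal V$ is the closed span of the slices. If $\gamma\in\Gamma$ then $\gamma1=1$, and $\gamma f$ is the slice in which $\alpha$ is replaced by $\gamma^{\otimes(m-1)}\alpha$. The product of two slices is a slice: multiply the two statistics, evaluated on tuples sharing only their first individual, and use $\alpha\otimes\alpha'$. Hence
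\begin{equation}\label{eq:mult}
\gamma(ff')=(\gamma f)(\gamma f')\quad\text{for all slices }f,f'.
\end{equation}
Taking $\alpha=1$ shows that the functions $\E(\Psi\mid Z_1=\cdot)$ form an algebra of bounded functions fixed by $\Gamma$. So $\Gamma$ fixes every square-integrable function that is measurable for the $\sigma$-field they generate. This proves the criterion for triviality given in Section \ref{sec:intro}.

\begin{lemma}\label{lem:kernel}
There is a bounded symmetric function $\kappa$ on $\mathcal Z^2$ whose integral operator $T$ is positive semidefinite, commutes with $\Gamma$, and has null space $\mathbb R1\oplus\mathcal V^\perp$. There are $\mathcal F_n$-measurable variables $\hat\kappa_{il}=\hat\kappa_{li}$ such that
\[
\max_{1\leq i<l\leq n}\E\big(\hat\kappa_{il}-\kappa(Z_i,Z_l)\big)^2=O(1/n).
\]
\end{lemma}

\begin{proof}
Choose statistics $\Psi^j$, $j\geq1$, with values in $[0,1]$ and orders $m_j\geq2$, such that for each $m\geq2$ those of order $m$ span a dense subspace of $L^2(\mathcal F_m)$. Define
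\[
\Phi^j=\Psi^j_{(1,3,\ldots,m_j+1)}\Psi^j_{(2,3,\ldots,m_j+1)},\qquad\kappa_j(z,z')=\E(\Phi^j\mid Z_1=z,Z_2=z').
\]
The function $\kappa_j$ is obtained by integrating out all but two arguments of a kernel. It therefore lies in $\mathcal V\otimes\mathcal V$, and its operator $T_j$ commutes with $\Gamma$.

Let $\eta$ collect the types and noise variables indexed within $\{3,\ldots,m_j+1\}$, and put $f_j(z,\eta)=\E(\Psi^j_{(1,3,\ldots,m_j+1)}\mid Z_1=z,\eta)$. The two factors of $\Phi^j$ are independent given $(Z_1,Z_2,\eta)$. Thus $\kappa_j(z,z')=\E f_j(z,\eta)f_j(z',\eta)$ and
\[
\langle g,T_jg\rangle=\E\langle g,f_j(\cdot,\eta)\rangle^2\geq0.
\]
If this vanishes, then integrating out the noise in $\eta$ shows that $g$ is orthogonal to all slices arising from $\Psi^j$. It follows that the operator of $\kappa'=\sum_j2^{-j}m_j^{-1}\kappa_j$ is positive semidefinite with null space $\mathcal V^\perp$.

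For $i<l$, form $N_j=\lfloor(n-2)/(m_j-1)\rfloor$ disjoint blocks of size $m_j-1$ from the other individuals. Evaluate $\Phi^j$ on $i$, $l$ and each block, and take the average, or zero if $N_j=0$. The evaluations are iid given $(Z_i,Z_l)$, because $\Phi^j$ does not involve $\xi_{\{1,2\}}$. The average therefore estimates $\kappa_j(Z_i,Z_l)$ with mean squared error at most $1/(N_j\vee1)\leq2m_j/(n-2)$. By Minkowski's inequality, the sum of the averages with weights $2^{-j}m_j^{-1}$ estimates $\kappa'(Z_i,Z_l)$ with mean squared error $O(1/n)$.

Let $\kappa$ be $\kappa'$ centered in each argument. Its operator has the stated properties. Center the rows and columns of the matrix of estimates, using zeros on the diagonal. Its row, column and overall means differ from the corresponding integrals of $\kappa'$ by $O(n^{-1/2})$ in mean square, so the off-diagonal entries serve as $\hat\kappa_{il}$.
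\end{proof}

Let $V_d$ be the sum of $\mathbb R1$ and the eigenspaces for the $d$ largest distinct positive eigenvalues of $T$, or for all of them if there are fewer. These spaces are finite-dimensional, consist of bounded functions, and have dense union in $\mathcal V$. Let $\mathbb O$ be the group of orthogonal operators that commute with $T$ and equal the identity on its null space. It is a product of finite-dimensional orthogonal groups, and it preserves each $V_d$. As $\Gamma$ is a closed subgroup of $\mathbb O$, it is compact.

Give $\mathbb R^n$ the inner product $\langle x,y\rangle_n=n^{-1}\sum_ix_iy_i$ and norm $|\cdot|_n$. Put $S_nf=(f(Z_1),\ldots,f(Z_n))$. To a statistic $\Psi$ of order $m$ attach the multilinear forms
\[
M^\Psi(f_1,\ldots,f_m)=\int\psi\cdot(f_1\otimes\cdots\otimes f_m)\dd P^m,\qquad
M_n^\Psi(x^1,\ldots,x^m)=\frac{(n-m)!}{n!}\sum_{\mathbf i}\Psi_{\mathbf i}\,x^1_{i_1}\cdots x^m_{i_m},
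\]
where the sum is over tuples of distinct indices not exceeding $n$. The first form is $\Gamma$-invariant. The second is computable from the data and is bounded by $c\prod_j|x^j|_n$, with $c$ independent of $n$.

Fix bounded $f_1,\ldots,f_m$. Let $g_j$ be the bounded function representing $M^\Psi$ as a linear functional of its $j$th argument, the other arguments being held at these values. Then
\begin{gather}
\sqrt n\big(M_n^\Psi(S_nf_1,\ldots,S_nf_m)-M^\Psi(f_1,\ldots,f_m)\big)-\sum_{j=1}^m\B_n(f_jg_j)\to0\quad\text{in mean square},\label{eq:hajek}\\
\sup_{|x|_n\leq1}\big|M_n^\Psi(S_nf_1,\ldots,x,\ldots,S_nf_m)-\langle x,S_ng_j\rangle_n\big|=O_P(n^{-1/2}),\label{eq:rooted}
\end{gather}
where $x$ is in position $j$. Statement \eqref{eq:hajek} is the projection argument of \citet{H48}, whose variance calculation uses only the two independence properties noted at the start of this section. The form in \eqref{eq:rooted} equals $\langle x,y\rangle_n$, where $y_i$ is the average of $\Psi_{\mathbf i}\prod_{l\neq j}f_l(Z_{i_l})$ over tuples with $i_j=i$. Given $Z_i$, this average has mean $g_j(Z_i)$ and variance $O(1/n)$, which proves \eqref{eq:rooted}.

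\begin{lemma}[Recovery up to symmetry]\label{lem:recovery}
For each $d$ there are $\mathcal F_n$-measurable linear maps $\hat S_n:V_d\to\mathbb R^n$ with $\hat S_n1=S_n1$, and random elements $\gamma_n$ of $\Gamma$, such that $\hat S_n-S_n\gamma_n=O_P(n^{-1/2})$ in operator norm on $V_d$.
\end{lemma}

The element $\gamma_n$ depends on the types and is not observed.

\begin{proof}
We first prove the lemma with $\mathbb O$ in place of $\Gamma$. Let $\mathbf T_n$ and $\hat{\mathbf T}_n$ be the matrices with zero diagonal and with other entries $\kappa(Z_i,Z_l)/n$ and $\hat\kappa_{il}/n$. Their Frobenius distance is $O_P(n^{-1/2})$. Since $\kappa$ is symmetric and square-integrable, the eigenvalues of $\mathbf T_n$, padded with zeros and suitably ordered, converge almost surely in $\ell^2$ to those of $T$ \citep[Theorem 3.1]{KG00}.

Let $W$ be an eigenspace of $T$ with eigenvalue $\lambda>0$. Choose $\delta>0$ so that no other point of the spectrum is within $2\delta$ of $\lambda$. Let $\hat W$ be the spectral subspace of $\hat{\mathbf T}_n$ for $[\lambda-\delta,\lambda+\delta]$. By Weyl's inequality, $\dim\hat W=\dim W$ with probability tending to one, and we may work on this event. For $f\in W$, conditioning on $Z_i$ shows that the $i$th coordinate of $(\mathbf T_n-\lambda)S_nf$ has second moment $O(1/n)$. Therefore
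\[
\operatorname{dist}(S_nf,\hat W)\leq\delta^{-1}|(\hat{\mathbf T}_n-\lambda)S_nf|_n=O_P(n^{-1/2}).
\]
Also $S_n$ preserves inner products on $W$ up to $O_P(n^{-1/2})$. Projecting onto $\hat W$ and taking the polar factor gives an isometry $I_n:W\to\hat W$ within $O_P(n^{-1/2})$ of $S_n$. Let $\hat S_n$ on $W$ be any isometry onto $\hat W$ chosen measurably from the data. It equals $I_n$ composed with an orthogonal map of $W$. Treat each eigenspace in this way and set $\hat S_n1=S_n1$. For any fixed $d'$ we obtain
\begin{equation}\label{eq:uptoO}
\hat S_n-S_n\omega_n=O_P(n^{-1/2})\text{ on }V_{d'},\quad\text{for some random }\omega_n\in\mathbb O.
\end{equation}

Next we align the estimate. For $d'\geq d$ and a finite set $\mathcal C$ of statistics, let $\Gamma_{\mathcal C,d'}$ consist of the elements of $\mathbb O$ that preserve the restrictions to $V_{d'}$ of the forms $M^\Psi$, $\Psi\in\mathcal C$. These compact groups are directed downward and have intersection $\Gamma$. By compactness, their restrictions to $V_d$ have intersection $\Gamma|_{V_d}$. Closed subgroups of a compact Lie group satisfy the descending chain condition. So we may fix $\mathcal C$ and $d'$ with $\Gamma_{\mathcal C,d'}|_{V_d}=\Gamma|_{V_d}$.

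Let $\tau$ be the list of these restricted forms. It belongs to a Euclidean space on which the compact Lie group $\mathbb O|_{V_{d'}}$ acts isometrically on the right, by composition in each argument. The stabilizer of $\tau$ is $\Gamma_{\mathcal C,d'}|_{V_{d'}}$. The orbit map embeds the compact coset manifold, so there is a constant $c$ such that
\begin{equation}\label{eq:orbit}
\operatorname{dist}\big(\omega,\Gamma_{\mathcal C,d'}|_{V_{d'}}\big)\leq c\,|\tau\omega-\tau|\quad\text{for all }\omega\in\mathbb O|_{V_{d'}}.
\end{equation}
Let $\hat\tau$ list the forms $M_n^\Psi(\hat S_n\cdot,\ldots,\hat S_n\cdot)$, $\Psi\in\mathcal C$. By \eqref{eq:hajek} and \eqref{eq:uptoO}, $\hat\tau=\tau\omega_n+O_P(n^{-1/2})$. Choose $\hat\omega$ measurably to minimize $|\hat\tau\omega-\tau|$. Comparison with $\omega=\omega_n^{-1}$ gives $|\tau\omega_n\hat\omega-\tau|=O_P(n^{-1/2})$. By \eqref{eq:orbit} and the choice of $\mathcal C$ and $d'$, the restriction of $\omega_n\hat\omega$ to $V_d$ is within $O_P(n^{-1/2})$ of that of some $\gamma_n\in\Gamma$, which can be selected measurably. The restriction of $\hat S_n\hat\omega$ to $V_d$ has the required properties.
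\end{proof}

\section{Lost and retained information}\label{sec:duality}

Call a linear map $D:V_d\to L^2(P)$ an \emph{infinitesimal symmetry} if
\begin{equation}\label{eq:inf}
\sum_{j=1}^mM^\Psi(f_1,\ldots,Df_j,\ldots,f_m)=0
\end{equation}
for all $m$, all statistics $\Psi$ of order $m$, and all $f_1,\ldots,f_m\in V_d$. Taking $m=1$ and $\Psi=1$ shows that $D$ maps into $L^2_0(P)$. Define
\[
\mathcal N_d=\{D1:D\text{ is an infinitesimal symmetry on }V_d\},\qquad
\mathcal H_d=L^2_0(P)\cap\mathcal N_d^\perp,\qquad
\mathcal H=\overline{\textstyle\bigcup_d\mathcal H_d}.
\]
The spaces $\mathcal H_d$ increase with $d$. Any linear map into $\mathcal V^\perp$ satisfies \eqref{eq:inf}, so $\mathcal H\subseteq\mathcal V$. If $D$ satisfies \eqref{eq:inf} then so does $\gamma D\gamma^{-1}$, so $\mathcal H_d$ and $\mathcal H$ are $\Gamma$-invariant.

We write $\lVert\cdot\rVert_1$ and $\lVert\cdot\rVert_2$ for norms of random variables. For $h\in L^2_0(P)$ put
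\[
L_n(h)=\prod_{i=1}^n\big(1+n^{-1/2}h(Z_i)\big),\qquad L(h)=\exp\big(\B h-\tfrac12\lVert h\rVert^2\big),\qquad E_n(h)=\E(L_n(h)\mid\mathcal F_n).
\]
Let $\bar L_n(h)$ and $\bar L(h)$ be the Haar averages of $L_n(\gamma h)$ and $L(\gamma h)$. Taylor expansion of the logarithm gives
\begin{equation}\label{eq:taylor}
L_n(h)=\exp\big(\B_nh-\tfrac12\lVert h\rVert^2\big)+o_P(1),
\end{equation}
uniformly on bounded subsets of finite-dimensional spaces. Also
\[
\E L_n(h)L_n(h')=(1+\langle h,h'\rangle/n)^n\to\E L(h)L(h').
\]
Thus $L_n(h)$ is uniformly integrable, and
\begin{equation}\label{eq:cont}
\limsup_n\lVert E_n(h)-E_n(h')\rVert_1\leq\lVert L(h)-L(h')\rVert_2.
\end{equation}
The same bound holds with $\bar L_n$ or $\bar L$ in place of $E_n$. It tends to zero as $h'\to h$.

The likelihood ratio of the types also has the expansion \eqref{eq:taylor} \citep[Lemma 25.14]{V98}. It is nonnegative with mean at most one, and its limit has mean one. So it is uniformly integrable, and the singular part of $P_{n,h}^n$ has vanishing mass. Consequently
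\begin{equation}\label{eq:LamE}
\lVert\Lambda_n(h)-E_n(h)\rVert_1\to0.
\end{equation}
For a statistic $\Psi$ of order $n$ we have $\E\Psi L_n(h)=M^\Psi(f,\ldots,f)$ with $f=1+n^{-1/2}h$. Hence, writing $h_{\mathcal V}$ for the projection of $h$ onto $\mathcal V$,
\begin{equation}\label{eq:inv}
E_n(h)=E_n(h_{\mathcal V})=E_n(\gamma h)\quad\text{for all }\gamma\in\Gamma.
\end{equation}

\begin{lemma}[Lost information]\label{lem:lost}
$\lVert E_n(h)-E_n(\Pi h)\rVert_1\to0$ for every $h\in L^2_0(P)$.
\end{lemma}

\begin{proof}
By \eqref{eq:inv} we may assume that $h\in\mathcal V$. Then $g=h-\Pi h$ lies in $\mathcal V$ and in the closure of every $\mathcal N_d$. Fix $d$, mean zero functions $h',g'\in V_d$, and an infinitesimal symmetry $D$ on $V_d$. For $t\in[0,1]$ put $f_t=1+n^{-1/2}(h'+tg')$. For large $n$, every $f_t$ is a probability density bounded below by $1/2$. For $v\in L^2_0(P)$ define
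\[
\zeta_t(v)=n^{-1/2}\sum_{i=1}^nv(Z_i)\prod_{l\neq i}f_t(Z_l).
\]
The norm $\lVert\zeta_t(v)\rVert_1$ is the mean absolute value of $n^{-1/2}\sum_i(v/f_t)(Z_i)$ when the types have density $f_t$. The summands are then centered and independent, so
\[
\lVert\zeta_t(v)\rVert_1\leq\big(P(v^2/f_t)\big)^{1/2}\leq\sqrt2\lVert v\rVert.
\]
We have $L_n(h'+g')-L_n(h')=\int_0^1\zeta_t(g')\dd t$. Equation \eqref{eq:inf}, with $m=n$ and all arguments equal to $f_t$, says that $\E(\zeta_t(Df_t)\mid\mathcal F_n)=0$. Therefore
\[
\lVert E_n(h'+g')-E_n(h')\rVert_1\leq\int_0^1\lVert\zeta_t(g'-Df_t)\rVert_1\dd t\leq\sqrt2\lVert g'-D1\rVert+O(n^{-1/2}).
\]
Take the upper limit in $n$ and then the infimum over $D$. The result is at most $\sqrt2\lVert g'-g\rVert$. Now let $d\to\infty$, with $h'\to\Pi h$ and $g'\to g$, and apply \eqref{eq:cont}.
\end{proof}

\begin{lemma}[Retained information]\label{lem:kept}
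Let $H$ be a finite-dimensional $\Gamma$-invariant subspace of some $\mathcal H_d$. There are $\mathcal F_n$-measurable linear functionals $\Delta_n$ on $H$, and random $\gamma_n\in\Gamma$, such that
\[
\sup_{h\in H,\,\lVert h\rVert\leq1}|\Delta_n(h)-\B_n(\gamma_nh)|\to0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
Take $\hat S_n$ and $\gamma_n$ from Lemma \ref{lem:recovery}, and put $\tilde S_n=\hat S_n\gamma_n^{-1}$. Then $\tilde S_n-S_n=O_P(n^{-1/2})$ on $V_d$, and $\tilde S_n1=S_n1$. Let $\mathbb D$ be the space of all linear maps $V_d\to L^2(P)$, with the Hilbert--Schmidt inner product. The group $\Gamma$ acts orthogonally on $\mathbb D$ by conjugation. With $(e_k)$ an orthonormal basis of $V_d$, define a random linear functional on $\mathbb D$ by
\begin{align*}
\mathbb W_n(D)&=\sqrt n\sum_k\big(\langle\tilde S_ne_k,S_nDe_k\rangle_n-\langle e_k,De_k\rangle\big)\\
&=\sum_k\B_n(e_k\,De_k)+\sum_k\big\langle\sqrt n(\tilde S_n-S_n)e_k,S_nDe_k\big\rangle_n.
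\end{align*}
The $e_k$ are bounded and $\E|S_nDe_k|_n^2=\lVert De_k\rVert^2$. The Markov and Cauchy--Schwarz inequalities thus give
\begin{equation}\label{eq:tight}
\lim_{c\to\infty}\limsup_n\sup_{\lVert D\rVert\leq1}\mathbb P(|\mathbb W_n(D)|>c)=0.
\end{equation}
For $h\in H$ define $J_h\in\mathbb D$ by $J_hf=(Pf)h$. Then
\[
\mathbb W_n(J_h)=\B_nh,\qquad\langle J_h,D\rangle=\langle h,D1\rangle,\qquad J_{\gamma h}=\gamma J_h\gamma^{-1}.
\]
In particular $J_h$ is orthogonal to every infinitesimal symmetry.

For a finite set $\mathcal C$ of statistics let $\mathbb L=\bigoplus_{\Psi\in\mathcal C}V_d^{\otimes m(\Psi)}$, where $m(\Psi)$ is the order of $\Psi$. Let $\Gamma$ act on $\mathbb L$ by tensor powers. For an element $\ell=f_1\otimes\cdots\otimes f_m$ of the summand indexed by $\Psi$, and a linear map $S:V_d\to\mathbb R^n$, put
\[
M(\ell)=M^\Psi(f_1,\ldots,f_m),\qquad M_n(\ell;S)=M_n^\Psi(Sf_1,\ldots,Sf_m),\qquad\nabla\ell=\sum_{j=1}^m\langle f_j,\cdot\rangle g_j\in\mathbb D,
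\]
with $g_j$ as in \eqref{eq:hajek}. Extend these definitions linearly in $\ell$. Expand $M_n(\ell;\tilde S_n)$ multilinearly about $S_n$. Terms with two or more factors $\tilde S_n-S_n$ are $O_P(1/n)$. Applying \eqref{eq:hajek} and \eqref{eq:rooted} to the other terms gives, for each fixed $\ell$,
\begin{equation}\label{eq:linear}
\sqrt n\big(M_n(\ell;\tilde S_n)-M(\ell)\big)=\mathbb W_n(\nabla\ell)+o_P(1).
\end{equation}

For an elementary tensor $\ell$, the inner product $\langle\nabla\ell,D\rangle$ is the left-hand side of \eqref{eq:inf}. This has two consequences. First, $\nabla$ commutes with the actions of $\Gamma$. Second, the infinitesimal symmetries form the orthogonal complement of the union, over $\mathcal C$, of the ranges of $\nabla$. So each $J_h$ lies in the closure of this union. Given $\epsilon>0$, we can therefore choose $\mathcal C$ such that
\[
\lVert\nabla\ell_h-J_h\rVert\leq\epsilon\lVert h\rVert\quad\text{for all }h\in H,\qquad\text{where }\ell_h=\nabla^+J_h
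\]
and $\nabla^+$ is the Moore--Penrose inverse. As the actions are orthogonal, $\nabla^+$ also commutes with them, and hence $\ell_{\gamma h}=\gamma\ell_h$.

Define the $\mathcal F_n$-measurable functional $\Delta_n^\epsilon(h)=\sqrt n(M_n(\ell_h;\hat S_n)-M(\ell_h))$, and define $\tilde\Delta_n^\epsilon$ in the same way with $\tilde S_n$. Since $\hat S_n=\tilde S_n\gamma_n$ and $M$ is invariant, $\Delta_n^\epsilon(h)=\tilde\Delta_n^\epsilon(\gamma_nh)$. The supremum in the lemma, computed for $\Delta_n^\epsilon$, is thus the norm of $\tilde\Delta_n^\epsilon-\B_n$ on $H$. For $h$ in a fixed orthonormal basis of $H$, \eqref{eq:linear} gives
\[
\tilde\Delta_n^\epsilon(h)-\B_nh=\mathbb W_n(\nabla\ell_h-J_h)+o_P(1).
\]
Neither $\mathbb W_n$ nor $\gamma_n$ depends on $\epsilon$. By \eqref{eq:tight}, the norm tends to zero in probability as $n\to\infty$ and then $\epsilon\to0$. Take $\Delta_n=\Delta_n^{\epsilon_n}$ with $\epsilon_n\to0$ slowly enough.
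\end{proof}

We also need an elementary fact. If $\{U_n\}$ is uniformly integrable and $U_n-U_n'\to0$ in probability for some $\mathcal F_n$-measurable $U_n'$, then
\begin{equation}\label{eq:ui}
\lVert U_n-\E(U_n\mid\mathcal F_n)\rVert_1\to0.
\end{equation}
Indeed, this norm is at most twice the $L^1$ distance from $U_n$ to the truncation of $U_n'$ at $\pm c$. The upper limit of that distance vanishes as $c\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Compactness of $\Gamma$ was shown in Section \ref{sec:recovery}. Let $h$ belong to a space $H$ as in Lemma \ref{lem:kept}. By \eqref{eq:taylor}, that lemma, and the invariance of Haar measure under multiplication by $\gamma_n$,
\[
\bar L_n(h)=\int_\Gamma e^{\B_n(\gamma h)-\lVert h\rVert^2/2}\dd\gamma+o_P(1)=\int_\Gamma e^{\Delta_n(\gamma h)-\lVert h\rVert^2/2}\dd\gamma+o_P(1).
\]
The last integral is $\mathcal F_n$-measurable, and $\bar L_n(h)$ is bounded in mean square. By \eqref{eq:inv}, $\E(\bar L_n(h)\mid\mathcal F_n)=E_n(h)$. So \eqref{eq:ui} gives $\lVert E_n(h)-\bar L_n(h)\rVert_1\to0$. The first integral is a continuous function of the restriction of $\B_n$ to $H$. The central limit theorem therefore gives $\bar L_n(h)\rightsquigarrow\bar L(h)$, jointly for finitely many such $h$.

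The projections of the spaces $V_{d'}$ onto $\mathcal H_d$ are finite-dimensional and invariant, and their union over $d$ and $d'$ is dense in $\mathcal H$. By \eqref{eq:cont} and its versions for $\bar L_n$ and $\bar L$, both conclusions extend to all $h\in\mathcal H$. Lemma \ref{lem:lost} and \eqref{eq:LamE} now yield \eqref{eq:expansion} and \eqref{eq:limit}.
\end{proof}

\section{Local asymptotic normality}\label{sec:lan}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
For a statistic $\Psi$ of order $m$ and $g\in L^2_0(P)$ we have
\begin{equation}\label{eq:infl}
\langle\phi_\Psi,g\rangle=\sum_{j=1}^mM^\Psi(1,\ldots,g,\ldots,1)=\sqrt m\,\E(\Psi\,\B_mg),
\end{equation}
with $g$ in position $j$. The sum vanishes for $g\in\mathcal N_d$ and is unchanged when $g$ is replaced by $\gamma g$. So $\mathcal U$ consists of fixed elements of $\mathcal H$.

Suppose that $g\in\mathcal H$ is fixed by $\Gamma$. Then \eqref{eq:expansion} and \eqref{eq:taylor} give
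\begin{equation}\label{eq:lan}
\log\Lambda_n(h)=\B_ng-\tfrac12\lVert g\rVert^2+o_P(1)\quad\text{whenever }\Pi h=g.
\end{equation}
Hence \eqref{eq:ui} applies to $U_n=\B_ng$. If $g$ is also orthogonal to $\mathcal U$, then $\E(\B_ng\mid\mathcal F_n)=0$ by \eqref{eq:infl}, and so $g=0$. This proves the first assertion. If $\Pi h\in\mathcal U$ then $\Pi h=\bar h$, so \eqref{eq:lan} proves sufficiency and the stated expansion.

For necessity put $g=\Pi h$, and suppose that $\log\bar L(g)$ is normal with variance $\sigma^2\geq0$. Since $\E\bar L(g)=1$, for each integer $q\geq2$ we have
\begin{equation}\label{eq:moments}
\exp\Big(\tbinom q2\sigma^2\Big)=\E\bar L(g)^q=\int_{\Gamma^q}\exp\Big(\sum_{i<j}\langle\gamma_ig,\gamma_jg\rangle\Big)\dd\gamma_1\cdots\mathrm d\gamma_q.
\end{equation}
For $\epsilon>0$ the set $\{\gamma:\lVert\gamma g-g\rVert<\epsilon\}$ has Haar measure $c>0$. Restricting each $\gamma_i$ to this set bounds the integral below by $c^q\exp(\binom q2(\lVert g\rVert^2-2\epsilon^2))$. Letting $q\to\infty$ and then $\epsilon\to0$ gives $\sigma^2\geq\lVert g\rVert^2$. For $q=2$ the integrand in \eqref{eq:moments} is continuous and at most $e^{\lVert g\rVert^2}$, so it must equal this value everywhere. Thus $\gamma g=g$ for all $\gamma$, and $g\in\mathcal U$.
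\end{proof}

The case $\sigma=0$ shows that $\Lambda_n(h)\to1$ in probability if and only if $\Pi h=0$. So $\mathcal H$ is unique, and does not depend on the choices made in Lemma \ref{lem:kernel}.

We can now verify the claims about the graph on the circle. Let $\mathcal T$ be the integral operator of the edge indicator. It has eigenvalue $2\theta$ on the constants, and eigenvalue $\sin(2\pi k\theta)/(\pi k)\neq0$ on the sine and cosine of frequency $k\geq1$. These functions are therefore slices, and $\mathcal V=L^2(P)$. The eigenvalue for $k=1$ differs from all the others. Each $\gamma\in\Gamma$ commutes with $\mathcal T$, so it acts on this eigenspace as some rotation or reflection of the circle does. By \eqref{eq:mult} it acts in the same way on all trigonometric polynomials. This identifies $\Gamma$.

Let $D$ be an infinitesimal symmetry on $V_d$. Applying \eqref{eq:inf} to the edge indicator and the pair $(f,1)$ gives $2\theta P(Df)+\langle\mathcal Tf,D1\rangle=0$. The first term is zero, so $\mathcal N_d$ is orthogonal to $\mathcal TV_d$. Since $\mathcal T$ has dense range, $\mathcal H=L^2_0(P)$. No nonzero element of this space is rotation invariant, so $\mathcal U=\{0\}$. By \eqref{eq:infl}, the score $\E(\B_nh\mid\mathcal F_n)$ of the graph vanishes for every $h$ and $n$.

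\section{The P--P plot of a paired sample}\label{sec:pp}

Assume throughout this section that $R$ is absolutely continuous. We apply the preceding results with $Z_i=(X_i,Y_i)$, with the law $P_0=F\otimes G$, and with the data $\mathbbm 1(X_i\leq Y_j)$ for $1\leq i,j\leq n$. Expectations and the process $\B$ refer to $P_0$.

Let $\mathcal A\subseteq L^2_0(P_0)$ be the space of sums $b(x,y)=b_1(x)+b_2(y)$ of square-integrable mean zero functions. For $b\in\mathcal A$ put
\[
\dot R_b(u)=P_0(b\iota_u),\qquad K_n(b)=\prod_{i=1}^n\big(1+n^{-1/2}b_1(X_i)\big)\big(1+n^{-1/2}b_2(Y_i)\big).
\]
The map $b\mapsto\dot R_b$ is continuous from $\mathcal A$ into $L^1[0,1]$. Let $\mathcal A_R$ be the orthogonal complement in $\mathcal A$ of its null space, with projection $\Pi_R$. Equivalently, $\mathcal A_R$ is the closed span of the centered functions $\int_0^1w(u)\iota_u\dd u$ with $w$ bounded. So $\mathcal R_{P_0}$ and the restriction of $\B$ to $\mathcal A_R$ generate the same $\sigma$-field, up to null sets.

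\begin{lemma}\label{lem:indep}
$\lVert\E(K_n(b)\mid R_n)-L_n(\Pi_Rb)\rVert_1\to0$ for every $b\in\mathcal A$.
\end{lemma}

\begin{proof}
The plot $R_n$ lists the normalized column sums of the comparison matrix in increasing order. The columns have nested supports, so these sums determine the matrix up to separate permutations of its rows and columns. Both $K_n(b)$ and the law of the sample are invariant under separate permutations of the $X_i$ and the $Y_i$. Hence $\E(K_n(b)\mid R_n)=\E(K_n(b)\mid\mathcal F_n)$. Also $\lVert K_n(b)-L_n(b)\rVert_1\to0$, because both variables are bounded in mean square and have the expansion \eqref{eq:taylor}. By \eqref{eq:LamE} and Theorems \ref{thm:main} and \ref{thm:iff}, it is enough to show that $\Gamma$ is trivial and that $\Pi_Rb$ is the projection of $b$ onto $\mathcal U$.

The functions $1-G(x-)$ and $F(y)$ have the form $\E(\Psi\mid Z_1=(x,y))$. As an element of $L^2(G)$, the indicator $\mathbbm 1(x\leq\cdot)$ depends on $x$ only through $G(x-)$. As an element of $L^2(F)$, the indicator $\mathbbm 1(\cdot\leq y)$ depends on $y$ only through $F(y)$. So $\mathbbm 1(x\leq y)$ is $P_0$-almost surely a function of $(G(x-),F(y))$. It follows that every element of $\mathcal V$ is such a function, and is therefore fixed by $\Gamma$. Thus $\Gamma$ is trivial.

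Suppose that $b_1$ and $b_2$ are bounded. For small $t>0$ give $X_i$ and $Y_i$ the densities $1+tb_1$ and $1+tb_2$ with respect to $F$ and $G$, keeping them independent. With $F^{-1}$ the quantile function for $F$, put $\beta_1(v)=\int_0^vb_1\circ F^{-1}$ and $\beta_2(v)=\int_0^vb_2\circ Q$. The new P--P curve is
\[
R^t=(R+t\beta_1\circ R)\circ(I+t\beta_2)^{-1},
\]
where $I$ is the identity. Lemma 1 of \citet{BK26} implies that
\[
t^{-1}[(R+t\beta)\circ(I+t\alpha_t)-R]\to\beta+r\alpha\quad\text{in }L^1[0,1]
\]
whenever $\beta$ and $\alpha_t$ are continuous, $I+t\alpha_t$ maps into $[0,1]$, and $\alpha_t\to\alpha$ uniformly. Here $\alpha=-\beta_2$. If $G(Q(u))>u$ then $R$ is constant just to the right of $u$, so $G(Q(u))=u$ for almost every $u$ with $r(u)\neq0$. Therefore
\begin{equation}\label{eq:Rdot}
t^{-1}(R^t-R)\to\beta_1\circ R-r\beta_2=\dot R_b\quad\text{in }L^1[0,1].
\end{equation}

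Under the new law the comparison matrix is distributed as $\mathbbm 1(U_i\leq R^t(U_j'))$, with all $U_i$ and $U_j'$ independent and uniform. So the mean of a statistic $\Psi$ of order $m$ changes by at most $2m^2\sup|\Psi|\int_0^1|R^t-R|$. The derivative of this mean at $t=0$ is $\langle\phi_\Psi,b\rangle$. By \eqref{eq:Rdot},
\[
|\langle\phi_\Psi,b\rangle|\leq2m^2\sup|\Psi|\int_0^1|\dot R_b|,
\]
and this extends to all $b\in\mathcal A$ by continuity. Hence $b-\Pi_Rb$ is orthogonal to $\mathcal U$.

It remains to show that $\mathcal A_R\subseteq\mathcal U$. The statistic $\Psi_k=\prod_{i=1}^k\mathbbm 1(X_i\leq Y_{k+1})$ has mean $\int_0^1(R^t)^k$ under the new law. Its influence function lies in $\mathcal A$, since each individual enters through one coordinate. By \eqref{eq:Rdot} and continuity,
\[
\langle\phi_{\Psi_k},b\rangle=k\int_0^1R^{k-1}\dot R_b\quad\text{for all }b\in\mathcal A.
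\]
The function $\dot R_b=\beta_1\circ R-r\beta_2$ is almost everywhere constant on each interval where $R$ is constant, so it is almost everywhere a Borel function of $R$. If the last integral vanishes for every $k$, then $\dot R_b=0$ by the Weierstrass approximation theorem. Thus $\mathcal A_R$ lies in the closed span of the $\phi_{\Psi_k}$.
\end{proof}

We now allow dependence. Fix $P\in\mathcal P$ with density $p$, and a bounded $h\in L^2_0(P)$. We may take $P_{n,h}$ to have density $p_n=p(1+n^{-1/2}h)$, since any other choice changes the law of the sample by $o(1)$ in total variation. The plot is unchanged by permuting the $Y_i$. So its likelihood ratio with respect to $P_0$ is $\E(\Xi_n\mid R_n)$, where
\[
\Xi_n=\frac1{n!}\sum_\pi\prod_{i=1}^np_n(X_i,Y_{\pi(i)})
\]
and $\pi$ runs over permutations. This is the likelihood ratio of a broken sample \citep{BH05}. For $h=0$ its limit has been studied by \citet{HLP24} and \citet{JWX25}, and the second moment formula below appears in the latter. We need a version with a local shift.

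Define $\mu\in\mathcal A$ by $\langle\mu,b\rangle=P(hb)$, and a self-adjoint operator $\Sigma$ on $\mathcal A$ by $\langle b,\Sigma b\rangle=2P(b_1b_2)$. The integral operator of $p$ has singular values $1>s_1\geq s_2\geq\cdots$, where $s_1$ is the maximal correlation and $\sum_ks_k^2<\infty$. The nonzero eigenvalues of $\Sigma$ are the nonzero numbers $\pm s_k$.

Let $\Xi$ be the likelihood ratio under which the restriction of $\B$ to $\mathcal A$ has mean $\mu$ and covariance $I+\Sigma$. The ratio of the $N(\nu,1+s)$ and $N(0,1)$ densities has second moment $(1-s^2)^{-1/2}e^{\nu^2/(1-s)}$. Diagonalizing $\Sigma$ therefore shows that $\Xi$ exists and is positive, and that
\begin{equation}\label{eq:Xi}
\E\,\Xi^2=\exp\big(\langle\mu,(I-\Sigma)^{-1}\mu\rangle\big)\prod_{k\geq1}(1-s_k^2)^{-1}.
\end{equation}

\begin{lemma}\label{lem:broken}
For all $b^1,\ldots,b^q\in\mathcal A$ and real $c_1,\ldots,c_q$,
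\[
\limsup_n\Big\lVert\Xi_n-\sum_jc_jK_n(b^j)\Big\rVert_2\leq\Big\lVert\Xi-\sum_jc_jL(b^j)\Big\rVert_2.
\]
\end{lemma}

\begin{proof}
We have $\E K_n(b)K_n(b')\to\E L(b)L(b')$ and
\[
\E\,\Xi_nK_n(b)=\Big(1+\frac{P(hb)+P(b_1b_2)}n+O(n^{-3/2})\Big)^n\to e^{\langle\mu,b\rangle+\langle b,\Sigma b\rangle/2}=\E\,\Xi L(b).
\]
After expanding the squares, it is enough to prove that $\limsup_n\E\,\Xi_n^2\leq\E\,\Xi^2$.

Let $s_{n,0}\geq s_{n,1}\geq\cdots$ be the singular values of the operator of $p_n$. Then $s_{n,0}\geq1$. These values converge in $\ell^2$ to $1,s_1,s_2,\ldots$ because $p_n\to p$ in $L^2(P_0)$. The function $\Xi_n$ is the integral kernel of the $n$th tensor power of this operator, restricted to symmetric tensors. Computing its Hilbert--Schmidt norm gives, for large $n$,
\[
\E\,\Xi_n^2=\sum_{0\leq k_1\leq\cdots\leq k_n}\prod_{j=1}^ns_{n,k_j}^2\leq s_{n,0}^{2n}\prod_{k\geq1}(1-s_{n,k}^2)^{-1}.
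\]
The last product converges to the product in \eqref{eq:Xi}.

The number $s_{n,0}$ is the largest eigenvalue of the self-adjoint operator $\Sigma_n$ on $L^2(F)\oplus L^2(G)$ with quadratic form $(f_1,f_2)\mapsto2P_0(f_1f_2p_n)$. Regard $\mathcal A$ as a subspace of this sum, and put $v=(1,1)/\sqrt2$. Then $\Sigma_nv=v+\mu/\sqrt{2n}$. The compression $\Sigma_n'$ of $\Sigma_n$ to $v^\perp$ converges in norm to the operator that equals $\Sigma$ on $\mathcal A$ and $-1$ on the span of $(1,-1)$. Its spectrum is therefore eventually bounded above by a number less than one. Splitting the eigenvalue equation along $v$ and $v^\perp$ gives
\[
s_{n,0}-1=\frac1{2n}\big\langle\mu,(s_{n,0}-\Sigma_n')^{-1}\mu\big\rangle.
\]
Hence $s_{n,0}^{2n}\to\exp(\langle\mu,(I-\Sigma)^{-1}\mu\rangle)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pp}]
First consider bounded scores. The variables $L(b)$, $b\in\mathcal A$, span a dense subspace of the square-integrable functions of the restriction of $\B$ to $\mathcal A$ \citep[Chapter 3]{J97}. So the right-hand side in Lemma \ref{lem:broken} can be made arbitrarily small. Conditional expectation is a contraction, and $\E(L(b)\mid\mathcal R_{P_0})=L(\Pi_Rb)$. Lemma \ref{lem:indep}, \eqref{eq:taylor} and the central limit theorem therefore give
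\[
\E(\Xi_n\mid R_n)\rightsquigarrow\E(\Xi\mid\mathcal R_{P_0}),
\]
jointly for any finite set of parameters $(P,h)$. Under the measure with density $\Xi$, the restriction of $\B$ to $\mathcal A$ is Gaussian, and $\B b$ has mean $P(hb)$ and variance $\langle b,(I+\Sigma)b\rangle=Pb^2$. So $\mathcal R_{P_0}$ then has the law of $u\mapsto\mathcal R_P(u)+P(h\iota_u)$. The limit above is thus the likelihood ratio in the asserted experiment. It is positive and has mean one.

For a general score $h$, choose bounded scores $h'\to h$ in $L^2_0(P)$. Apply the discussion preceding \eqref{eq:LamE} with the law $P$. It bounds the upper limit of the total variation distance between $P_{n,h}^n$ and $P_{n,h'}^n$ by $\lVert L(h)-L(h')\rVert_2$, computed under $P$. The same bound holds for the two limiting laws, which are images of the corresponding Gaussian shifts. The bound tends to zero, so the convergence of likelihood ratios extends to every $h$.
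\end{proof}

\end{document}
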